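# Perturbed Cat Maps, Vanishing Noise and Random Matrix Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantized kicked Anosov maps of the torus with $d$ degrees of freedom and a smooth potential whose Hessian exceeds 2. Gaussian noise of amplitude $\hbar^\alpha$, in a fixed finite set of Fourier modes, is added to the potential independently at each kick. For every $0<\alpha<1$, the $L^2$ relaxation time of the propagator to Haar measure on the projective unitary group is shown to be of order $\log(1/\hbar)$. For $\alpha\ge1$ it is $\hbar^{2-2\alpha+o(1)}$, so the threshold exponent is sharp. For $\alpha<1$ and times much longer than $\log(1/\hbar)$ Heisenberg times, the energy-averaged level correlations of a typical propagator are those of random matrix theory. Without noise, exponential mixing does not suffice even generically. For $d\ge5$ and integer $3\le\nu<1+d/2$, the Weyl quantization of a Baire-generic $C^\nu$ Hamiltonian perturbation of the map violates random matrix statistics along a sequence $\hbar\to0$.

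---

Random matrix theory (RMT) replaces the evolution operator of a quantum system by a matrix drawn from an invariant ensemble [1]. Bohigas, Giannoni and Schmit [2] proposed that this predicts the level statistics whenever the classical motion is chaotic. Andreev, Agam, Simons and Altshuler [3] offered a mechanism. They regularized a field theory by weak noise and identified its slow modes with those of the Perron–Frobenius (PF) operator. A gap in the PF spectrum should then leave only the zero mode, which is RMT. The noise was finally removed, and the conclusion asserted for every exponentially mixing system.

This leaves two questions. The first is whether the noise can be removed. Linear cat maps are exceptions [4], but they are arithmetic, and one may hope that topologically generic systems behave better [5]. The second is how weak the noise may be. Zirnbauer [6] suggested a few smooth random parameters whose variance is a power of $\hbar$.

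Rigorous work on vanishing noise has mostly concerned the averaged density matrix, which involves one retarded and one advanced copy of the system. Nonnenmacher [7] recovered the PF spectrum for slowly vanishing noise. Fannjiang, Nonnenmacher and Wołowski [8] studied the relaxation time for linear maps, and for nonlinear Anosov maps when the noise exceeds a power of $\hbar$ set by the expansion rates. For general systems, correspondence with noisy classical motion can fail below the amplitude $\hbar^{2/3}$ [9].

RMT, however, concerns all numbers of copies. Convergence to Haar measure has been analyzed for a baker map with strong random phases [10], and numerically for driven chaotic systems [11]. Gaps uniform over all representations are known for random Pauli rotations and circuits [12]. For static random perturbations of Anosov systems, Moy [13] obtained RMT fluctuations on energy scales dual to logarithmic times.

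Here we address both questions for perturbed cat maps. Noise of any amplitude $\hbar^\alpha$ with $\alpha<1$, refreshed at every kick, turns the PF gap into relaxation on the whole unitary group within a constant multiple of the Ehrenfest time. Without noise, RMT fails for generic finitely smooth systems in high dimension. We first use the PF gap to treat a single pairing of retarded with advanced copies. We then show that changes of pairing are rare, and pass from four copies to all representations. The noiseless case comes last.

Write $e(x)=e^{2\pi ix}$, and let

$$V(q)=\tfrac12\,q\cdot Kq+v(q),\qquad \nabla^2V>\Lambda>2, \tag{1}$$

where $K$ is a symmetric integer matrix and $v\in C^\infty(\mathbb T^d)$ is real. The classical map is $\kappa(x,y)=(y,\nabla V(y)-x)$ on $\mathbb T^{2d}$. It is Anosov, by the cone criterion applied to $|\delta y|\ge|\delta x|$ and the opposite cone. We use the standard fact that a $C^2$ volume-preserving Anosov map of a torus is exponentially mixing [14].

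Let $N$ be even, $\hbar=1/2\pi N$ and $D=N^d$. The Hilbert space is $\mathcal H=\ell^2((N^{-1}\mathbb Z/\mathbb Z)^d)$, so $D$ is both its dimension and the Heisenberg time. The quantum map is $U=\mathcal F\,e(NV)$, where $\mathcal F(q',q)=D^{-1/2}e(-Nq\cdot q')$. Fix an integer $k_0\ge4$ and put

$$\xi_t(q)=\sum_{0<|j|_\infty\le k_0}\big(\omega_{t,j}\cos2\pi j\cdot q+\omega'_{t,j}\sin2\pi j\cdot q\big),$$

with independent standard Gaussian coefficients. The noisy propagator is

$$W_n=U_{n-1}\cdots U_0,\qquad U_t=\mathcal F\,e\big(N[V+N^{-\alpha}\xi_t]\big). \tag{2}$$

Its distance from RMT is measured by

$$\varepsilon(n)=\sup_\pi\|\mathbb E\,\pi(W_n)\|,\qquad t_{\rm rel}=\min\{n:\varepsilon(n)\le\tfrac12\},$$

where $\pi$ runs over all nontrivial irreducible representations of $PU(D)$. Equivalently, $\varepsilon(n)$ is the norm of the averaging operator on mean-zero functions in $L^2(PU(D))$. It is submultiplicative in $n$. Throughout, $N$ is large, and $c,C$ denote positive constants independent of $N$.

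**Theorem 1.** *For the model (1)–(2):*

*(a) if $0<\alpha<1$, then $c\log N\le t_{\rm rel}\le C\log N$;*

*(b) if $\alpha\ge1$, then $t_{\rm rel}=N^{2\alpha-2+o(1)}$.*

The main step is a gap that does not close as $\hbar\to0$. Let $\Phi_kX=\mathbb E\,U_0^{\otimes k}XU_0^{*\otimes k}$ act on operators with the Hilbert–Schmidt norm. Let $P$ be the corresponding Haar average. It is the orthogonal projection onto the span of the permutations of the $k$ factors, which play the part of the zero mode.

**Theorem 2.** *For the model (1)–(2) with $0<\alpha<1$ and $k\le k_0$, one has $\|\Phi_k^n-P\|\le Ne^{-cn}$ for all $n$.*

For a unitary $W$ with eigenvalues $e(\theta_j)$, define the energy-averaged $m$-point correlator

$$\mathcal R(W)=\int_0^1\prod_{i=1}^m\Big[\sum_{j=1}^D\sum_{l\in\mathbb Z}f_i\big(D(\theta_j+l-\theta)\big)\Big]d\theta. \tag{3}$$

The $f_i$ are fixed Schwartz functions whose Fourier transforms have compact, but arbitrarily large, support.

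**Corollary.** *Let $0<\alpha<1$ in (1)–(2). If $n/(D\log N)\to\infty$, then every $\mathcal R(W_n)$ converges in probability to its value for the sine process.*

The result without noise is Theorem 3 below.

We begin with Theorem 2. Put $b=kd$. An operator on $\mathcal H^{\otimes k}$ is a kernel $X(q,r)$, with $q=(q_1,\dots,q_k)$ and $r=(r_1,\dots,r_k)$. Averaging over one kick multiplies this kernel by $e^{-\gamma Q}$, where

$$\gamma=2\pi^2N^{2-2\alpha},\qquad Q=\sum_{0<|j|_\infty\le k_0}\Big|\sum_ie(j\cdot q_i)-\sum_ie(j\cdot r_i)\Big|^2 .$$

Call a quantity negligible if it is $O(N^{-M})$ for every $M$.

Split the noise into two independent Gaussian parts, one of amplitude $N^{-\alpha'}$ with $\max(\alpha,9/10)<\alpha'<1$, and condition on the other. Outside an event of negligible probability, the standard Gaussian coefficients of the conditioned part are at most $\log N$ up to time $N$. We may therefore assume that

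$$N^c\le\gamma\le CN^{1/5},$$

provided we allow deterministic potentials $V_t$ that tend to $V$ in $C^\infty$, uniformly in $t$. Write $\mathbf U_t=(\mathcal F e(NV_t))^{\otimes k}$, and let $\Phi_{(t)}$ be the resulting averaged step. It is a contraction, and $\Phi_{(t)}P=P\Phi_{(t)}=P$. It suffices to find $n\le C\log N$ for which

$$\|(1-P)\Phi_{(n-1)}\cdots\Phi_{(0)}\|\le N^{-2}. \tag{4}$$

Indeed, removing the conditioning gives $\|\Phi_k^n-P\|\le N^{-1}$, and iteration gives Theorem 2.

The function $Q$ vanishes only if $r$ is a permutation of $q$. To see this, cancel the common points. If any remain, the trigonometric polynomial $\prod_i\sum_{a=1}^d\sin^2\pi(x-r_i)_a$, taken over the remaining $r_i$, has degree at most $k$ and distinguishes the two sets.

The Łojasiewicz inequality [15] states that continuous semialgebraic functions $f,g$ on a compact semialgebraic set, with $g=0$ wherever $f=0$, satisfy $|g|\le C|f|^c$. Using chordal distances on the torus, we obtain

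$$\min_\sigma\max_i|q_{\sigma(i)}-r_i|_{\mathbb T}\le CQ^c,$$

where $|\cdot|_{\mathbb T}$ is the distance to $\mathbb Z^d$.

Multiply $e^{-\gamma Q}$ by a fixed smooth cutoff of $\sqrt\gamma\,Q$, equal to 1 on $[0,1]$ and to 0 beyond 2. Call the result $G$. This changes $\Phi_{(t)}$ negligibly, and we keep the same notation. For some fixed $0<\beta\le1/5$ and $\ell=N^{-\beta}$,

$$(q,r)\in\operatorname{supp}G\ \Longrightarrow\ \min_\sigma\max_i|q_{\sigma(i)}-r_i|_{\mathbb T}\le\ell. \tag{5}$$

Take $0\le\chi\le1$ on $\mathbb T^d$, equal to 1 for $|x|_{\mathbb T}\le2\ell$ and to 0 for $|x|_{\mathbb T}\ge3\ell$, with $j$-th derivatives $O(\ell^{-j})$. The evolution with a fixed pairing $\sigma$ is

$$\Psi_{t,\sigma}X=\mathbf U_t(G\chi_\sigma X)\mathbf U_t^*,\qquad \chi_\sigma=\prod_i\chi(q_{\sigma(i)}-r_i),$$

where $G\chi_\sigma$ multiplies the kernel of $X$. The PF gap enters through the following estimate. Its proof uses anisotropic Fourier weights of the kind developed for classical maps in [16].

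**Lemma 1.** $\|(1-P)\Psi_{t+L-1,\sigma}\cdots\Psi_{t,\sigma}\|\le N^Ce^{-cL}$.

*Proof.* Right multiplication by a permutation operator reduces the claim to $\sigma=\mathrm{id}$. Write $V_t(q)=\sum_iV_t(q_i)$. The kernels

$$E_{l,m}(q,r)=e(-l\cdot q)\,\mathbf 1[q-r=m/N],\qquad l,m\in\mathbb Z^b\cap(-N/2,N/2]^b,$$

form an orthogonal basis with equal norms. A direct Fourier transform gives

$$\Psi E_{l,m}=\sum_{m'}S_m(m',l)E_{m,m'},\qquad S_m(m',l)=e(m\cdot m'/N)\sum_{j\in\mathbb Z^b}\hat h_m(l+m'+Nj), \tag{6}$$

where

$$h_m(q)=(G\chi_{\rm id})(q,q-m/N)\;e\big(N[V_t(q)-V_t(q-m/N)]\big).$$

Each $S_m$ is a contraction, and it vanishes unless $|m|\le CN\ell=o(N)$. Since $h_0=1$, the identity $E_{0,0}$ decouples from the other basis vectors. It is killed by $1-P$, so we omit it.

The gradient of the phase of $h_m$ has length between $\Lambda|m|$ and $C|m|$, and its higher derivatives are $O(|m|)$. All $q$-derivatives of $\gamma Q(q,q-m/N)$ are $O(\gamma|m|^2/N^2)=O(|m|^{1/5})$. Fix $1<\lambda<\Lambda/2$. Repeated integration by parts gives, for every $M$,

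$$|S_m(m',l)|\le C_M|m|^{-M}\qquad\text{if }|l|,|m'|<\lambda|m|. \tag{7}$$

The terms $j\ne0$ in (6) are included, since their phase gradient is at least $N|j|/2$.

Put $\langle m\rangle=\max(1,|m|)$. Introduce the norm $\|x\|_w^2=\sum w(l,m)^2|x_{l,m}|^2$, with

$$w(l,m)=\langle l\rangle^{s}\ \text{ if }|l|>|m|,\qquad w(l,m)=\langle m\rangle^{-s}\ \text{ otherwise}.$$

Choose $s>b$ with $2\lambda^{-s}\le1/2$. Extend all matrices by zero to indices in $\mathbb Z^{2b}\setminus\{0\}$.

One always has $w(l,m)\ge\langle m\rangle^{-s}$ and $w(m,m')\le\langle m\rangle^s$. For $m\neq0$, consider the two rectangular blocks of $S_m$ given by

$$|m'|\ge\lambda|m|\qquad\text{and}\qquad |m'|<\lambda|m|\le|l|.$$

On each, the largest output weight is at most $\lambda^{-s}$ times the smallest input weight. Different $m$ have orthogonal domains and ranges. These blocks therefore form an operator $\Psi'$ with $\|\Psi'\|_w\le1/2$.

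The remainder $\Psi''$ consists of the entries (7) and of $S_0$, whose weighted entries are $|l|^{-2s}$. Its weighted entries are thus summable, with tails that are uniformly small.

For fixed $m$, we have $h_m\to e(m\cdot\nabla V)$ in $C^\infty$. Hence $\Psi$ converges strongly to an operator $\mathcal L$, and $\Psi''$ converges in norm to a compact operator. By (6), $\mathcal L$ is the PF operator of $\kappa\times\dots\times\kappa$ on mean-zero functions, written in the basis $e(m\cdot x-l\cdot y)$. Its essential spectral radius is at most $1/2$.

The spectrum in $|z|\ge1$ therefore contributes to each matrix element of $\mathcal L^n$ a finite sum of terms $z^n$ times polynomials in $n$. By mixing, every matrix element tends to zero, so these sums vanish. There is thus no such spectrum, and $\|\mathcal L^n\|_w\le C\theta^n$ for some $\theta\in[1/2,1)$.

Finally,

$$\Psi_n\cdots\Psi_1=\Psi_n'\cdots\Psi_1'+\sum_t\Psi_n\cdots\Psi_{t+1}\,\Psi_t''\,\Psi_{t-1}'\cdots\Psi_1'.$$

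Strong convergence becomes norm convergence after right multiplication by a compact operator. For fixed $n$, the weighted norm of this product therefore has upper limit at most $C(n+1)\theta^n$, along any admissible choice of the $V_t$. Fix $n$ making this less than $1/2$, and iterate. Returning to the unweighted norm costs a power of $N$. ∎

To compare different pairings we need the semiclassical expansion of the propagator for times up to an arbitrary multiple of $\log N$. The method is that of [17].

Write $z=(q,r)$ and fix a lattice point $z_0\in[0,1)^{2b}$. A sequence in $\mathbb R^{2b}$ is an *orbit* if each of its $2k$ components obeys

$$z_{t+1}+z_{t-1}=\nabla V_t(z_t),\qquad 1\le t<n. \tag{8}$$

Then $z_{t+1}=f_t(z_t)$, where $f_1=\nabla V_1-z_0$, $f_{t+1}=\nabla V_{t+1}-g_t$ and $g_t=f_t^{-1}$. By induction, $\nabla f_t$ is symmetric and at least $\Lambda-1$. Thus $g_t$ is globally defined, acts on the components separately, and contracts by $\vartheta=1/(\Lambda-1)<1$.

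Differentiating $f_t\circ g_t=\mathrm{id}$ gives $\|\nabla^jf_{t+1}\|\le\vartheta^{j+1}\|\nabla^jf_t\|+C_j$ for $j\ge2$, with $C_j$ controlled by lower derivatives. All derivatives of $f_t$ and $g_t$ are therefore bounded uniformly in $t$. The same holds for the derivatives of $\log\rho_t$, where

$$\rho_t=|\det\partial z_1/\partial z_t|^{1/2},$$

because $\rho_{t+1}=|\det\nabla g_t|^{1/2}\,\rho_t\circ g_t$.

**Lemma 2.** *Let $2\le n=O(\log N)$. Let $\mathcal A(z_0,\dots,z_{n-1})$ be a sum of boundedly many terms $\pm\prod_tB_t(z_t)$. Assume that the $B_t$ are periodic, that $|B_t|\le1$, and that their $j$-th derivatives are $O(N^{j/5})$. Let $\mathcal K$ be the corresponding sum of products of the steps $X\mapsto\mathbf U_t(B_tX)\mathbf U_t^*$. Then, up to a negligible error,*

$$|\mathcal K(z,z_0)|\le C\sum\rho_n(z_n). \tag{9}$$

*The sum is over orbits with $z_n\in z+\mathbb Z^{2b}$, $|z_1|_\infty\le1$ and $(z_0,\dots,z_{n-1})\in\operatorname{supp}\mathcal A$.*

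*Proof.* By Poisson summation, periodization followed by restriction to the lattice intertwines the steps on $\mathbb R^{2b}$ with those on the torus. After the first step the state is a plane wave. It is the periodization of $u\,e(N\varphi_1)$, with $\varphi_1$ linear and $u$ a bounded multiple of a fixed cutoff supported in $[-1,1]^{2b}$.

At each later step the phase has a unique, uniformly nondegenerate critical point, $z_t=g_t(z_{t+1})$. Stationary phase [18] sends $a\,e(N\varphi_t)$, up to a constant phase, to

$$e(N\varphi_{t+1})\,|\det\nabla g_t|^{1/2}\Big(\sum_{i<M}N^{-i}L_{t,i}a\Big)\circ g_t .$$

Here $L_{t,0}=1$, and $L_{t,i}$ is a differential operator of order $2i$ with coefficients uniformly bounded in $C^\infty$. The periodized remainder is at most $C_MN^{-M}\|a\|_{C^{2M+C}}$ times the number of unit cubes meeting $\operatorname{supp}a$. To see this, split $a$ among those cubes and integrate by parts at distant output points.

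For one product $\prod B_t$, use the amplitudes $\rho_t\sum_{i<M}N^{-i}u_{t,i}$ defined by $u_{1,0}=u$, $u_{1,i}=0$ for $i>0$, and

$$u_{t+1,i}=\Big[\sum_{i'\le i}\rho_t^{-1}L_{t,i-i'}(\rho_tB_tu_{t,i'})\Big]\circ g_t .$$

Differentiate this $j$ times. The term containing $\nabla^ju_{t,i}$ has norm at most $\|\nabla^ju_{t,i}\|$. Every other term contains some $\nabla^{j'}u_{t,i'}$ with $j'+3i'<j+3i$, and has a coefficient $O(N^{(j+2i-j'-2i')/5})$. Induction on $j+3i$ gives

$$\|\nabla^ju_{t,i}\|_\infty\le C_{ij}\,N^{(j+2i)/5}\,t^{\,j+3i}.$$

In particular $\sum_iN^{-i}u_{n,i}$ is bounded.

The supports meet at most $C^n=N^{O(1)}$ cubes, and the exact steps are contractions. Expanding the $i$-th term to order $M-i$, we find a total error at most $N^{-3M/5+O(1)}(\log N)^{C_M}$, with $O(1)$ independent of $M$.

Lastly, $u_{n,i}(z_n)$ is a linear combination of derivatives of $\prod B_t$ at the orbit, with coefficients independent of the $B_t$. After summing the products, it vanishes unless the orbit lies in $\operatorname{supp}\mathcal A$ and $|z_1|_\infty\le1$. ∎

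Now choose $L=\lceil C\log N\rceil$ so that the bound of Lemma 1 is at most $N^{-3}$ and $\vartheta^L\le\ell$. Let $p$ be a fixed integer, and divide $n=(2p+1)L$ steps into blocks of length $L$. Denote the products over the $i$-th block by $\Phi^{[i]}$ and $\Psi^{[i]}_\sigma$, and put

$$\mathcal E_i=\Phi^{[i]}-\sum_\sigma\Psi^{[i]}_\sigma .$$

These operators collect the orbits that exchange partners, as in the encounters of periodic orbit theory [19]. A single $\mathcal E_i$ need not be small, but a long product is.

**Lemma 3.** *The matrix elements of $\mathcal E_{2p+1}\cdots\mathcal E_1$ are $O((L\ell^d)^p)$.*

*Proof.* Apply Lemma 2 with

$$\mathcal A=\prod_tG(z_t)\prod_{\rm blocks}\Big(1-\sum_\sigma\prod_{t\in\rm block}\chi_\sigma(z_t)\Big).$$

By (5), an orbit in (9) has at each time $t<n$ a pairing $\sigma_t$ with $|q_{\sigma_t(i),t}-r_{i,t}|_{\mathbb T}\le\ell$ for all $i$.

*Encounters.* Say that $q$ has an encounter at time $t$ if

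$$\phi_t:=\min_{a,\ j\ne j'}\big|q_{j',t+1}-q_{j,t+1}+q_{a,t-1}-q_{j,t-1}\big|_{\mathbb T}\le C_1\ell,$$

with $C_1$ a large constant. We claim that every block after the first contains one.

Suppose $j=\sigma_t(i)\ne j'=\sigma_{t+1}(i)$. Comparing (8) for $r_i$ and for $q_j$ gives an encounter with $a=\sigma_{t-1}(i)$. Suppose instead that $\sigma_t=\sigma$ throughout the block. Then $\prod\chi_\sigma=1$ near the orbit, so the orbit must also lie in the support of $\prod\chi_{\sigma'}$ for some $\sigma'\neq\sigma$. Two components of $q$ are then within $4\ell$ throughout the block, which is an encounter with $a=j$. The same argument applies to $r$.

*Partners.* Given the orbit $q$, only boundedly many orbits $r$ occur in (9). Indeed, record $\sigma_t$ and $\sigma_{t+1}$ at the times $t\le n-2$ divisible by $\lfloor c\log N\rfloor$. Since $n=O(\log N)$, there are boundedly many records. If $c$ is small, two orbits $r$ with the same record stay within $\sqrt\ell$ of each other modulo 1 at all times.

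Their small difference $y_t$ satisfies $|y_{t+1}+y_{t-1}|\ge\Lambda|y_t|$ and $y_0=y_n=0$. As $\Lambda>2$, this forces $y=0$. There are boundedly many lifts with $|r_1|_\infty\le1$, which proves the assertion. It also holds with $q$ and $r$ exchanged.

Put $J(q)=|\det\partial q_{\cdot,1}/\partial q_{\cdot,n}|$. Then

$$\rho_n=\sqrt{J(q)J(r)}\le J(q)+J(r).$$

It remains to bound $\sum J(q)$ by $C\ell^{dp}$, over orbits with encounters at prescribed times $t_1,\dots,t_p$ in blocks $2,4,\dots,2p$. There are $L^p$ choices of these times.

*Weight of the encounters.* Set $s_0=1$, $s_i=t_i+1$ for $1\le i\le p$, and $s_{p+1}=n$. Regard $v_i=e^{-\phi_{t_i}/\ell}$ as a function of $q_{\cdot,s_i}\in\mathbb R^b$, and put $v_0(x)=e^{-|x|}$.

With the other components fixed, each expression in $\phi_t$ is the identity plus a strict contraction, as a function of $q_{j',t+1}$. It is therefore bi-Lipschitz. Hence, for $i\ge1$, the integral of $v_i$ over any unit cube is at most $C\ell^d$. Define

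$$F_i(q_{\cdot,s_i})=\Big|\det\frac{\partial q_{\cdot,1}}{\partial q_{\cdot,s_i}}\Big|\prod_{i'<i}v_{i'}(q_{\cdot,s_{i'}}).$$

Because $\vartheta^L\le\ell$, the functions $\log F_i$ are uniformly Lipschitz. Changing variables and then integrating cube by cube gives

$$\int F_{i+1}=\int F_iv_i\le C\ell^d\int F_i,\qquad \int F_1=\int v_0\le C.$$

On the orbits being counted, all $v_i\ge c$, so $J\le CF_{p+1}$. The sum of $F_{p+1}$ over a translate of $\mathbb Z^b$ is at most $C\int F_{p+1}\le C\ell^{dp}$. ∎

The space of kernels has dimension $N^{2b}$. Choosing $\beta dp>2b+4$ therefore gives $\|\mathcal E_{2p+1}\cdots\mathcal E_1\|\le N^{-3}$. Moreover,

$$\Phi^{[2p+1]}\cdots\Phi^{[1]}=\mathcal E_{2p+1}\cdots\mathcal E_1+\sum_{i,\sigma}\Phi^{[2p+1]}\cdots\Phi^{[i+1]}\,\Psi^{[i]}_\sigma\,\mathcal E_{i-1}\cdots\mathcal E_1 .$$

Apply $1-P$, which commutes with the $\Phi^{[i]}$ up to a negligible error. By Lemma 1 and the bound $\|\mathcal E_i\|\le1+k!$, each term is $O(N^{-3})$. This proves (4), and with it Theorem 2. ∎

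We turn to Theorem 1(a). The idea of bounding a gap in all representations through the Casimir operator comes from the work on Pauli rotations [12]. Here it is combined with a fourth moment bound.

Let $\pi$ be a nontrivial irreducible representation of $PU(D)$, and write $\pi(e^{iH})=e^{i\hat\pi(H)}$. Let $X_a$ be an orthonormal basis of traceless Hermitian matrices. If the highest weight is $\lambda_1\ge\dots\ge\lambda_D$, with sum zero, the Casimir is

$$\mathcal C=\sum_a\hat\pi(X_a)^2=\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j)\ge D.$$

Let $H$ be multiplication by $\sqrt2\cos2\pi q^{(1)}$, where $q^{(1)}$ is the first coordinate. Then $\operatorname{Tr}H=0$ and $\operatorname{Tr}H^2=D$. Put $Y=\hat\pi(W^*HW)$. For Haar distributed $W$, we claim that

$$\mathbb E Y^2=\varsigma:=\frac{D\,\mathcal C}{D^2-1}\ge1,\qquad \mathbb EY^4\le144\,\varsigma^2. \tag{10}$$

The first identity follows from Schur's lemma for the adjoint representation. For the second, choose a weight $\mu\in\mathbb Z^D$ of $\pi$ uniformly, with multiplicity. Its law is permutation invariant, and $\mathbb EY^4=\mathbb E(\mu\cdot h)^4$, where $h$ is the diagonal of $H$. The shift $q^{(1)}\mapsto q^{(1)}+1/2$ pairs the entries of $h$ with their negatives. Swapping entries of $\mu$ independently within these pairs produces a Rademacher sum of variance at most $4|\mu|^2$. Thus $\mathbb EY^4\le48\,\mathbb E|\mu|^4$.

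Next let $Z=\sum\zeta_aX_a$ with independent standard Gaussian $\zeta_a$. Wick's formula and Cauchy–Schwarz bound the expected normalized trace of $\hat\pi(Z)^4$ by $3\mathcal C^2$. This trace is the average of $(\mu\cdot x)^4$ over $\mu$, where $x$ lists the eigenvalues of $Z$. The average of $(\mu\cdot x)^2$ over permutations is $|\mu|^2|x|^2/(D-1)$, and $\mathbb E|x|^2=D^2-1$. Jensen's inequality gives $(D+1)^2\,\mathbb E|\mu|^4\le3\mathcal C^2$, which proves (10).

By Theorem 2 there is $n\le C\log N$ with $\|\Phi_k^n-P\|\le D^{-12}$ for $k=2$ and $k=4$. Expand

$$Y=\sum_a\operatorname{Tr}(HWX_aW^*)\,\hat\pi(X_a),\qquad \|\hat\pi(X_a)\|^2\le\varsigma D.$$

Replacing Haar measure by the law of $W_n$ changes $\mathbb EY^4$ by at most $D^8\cdot D^{-12}D^2\cdot\varsigma^2D^2=\varsigma^2$ in norm. It changes $\mathbb EY^2$ by at most $\varsigma D^{-6}$. So for $W=W_n$ we have, as operators,

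$$\mathbb EY^2\ge\varsigma/2,\qquad \mathbb EY^4\le145\,\varsigma^2.$$

Let $\Theta=\mathbb E\,\pi(e(N^{1-\alpha}\xi_n))$, and let $\gamma$ again have its original value. Gaussian integration shows that $\Theta=e^{-\gamma\mathcal Q}$, where $\mathcal Q$ is a sum of commuting squares that includes $\hat\pi(H)^2$. For $0\le s\le1$ this gives

$$\Theta^2\le1-s\hat\pi(H)^2+\tfrac12s^2\hat\pi(H)^4 .$$

For a unit vector $\psi$, Jensen's inequality now yields

$$\|\mathbb E\,\pi(W_{n+1})\psi\|^2\le\mathbb E\|\Theta\,\pi(W_n)\psi\|^2\le1-\tfrac12s\varsigma+73s^2\varsigma^2 .$$

With $s=1/(292\varsigma)$ the right side is $1-1/1168$, whatever the representation. Submultiplicativity gives $t_{\rm rel}\le C\log N$.

For the lower bound take $k=1$, and set $\|X\|_1^2=\sum(|l|^2+|m|^2)|x_{l,m}|^2$ for $X=\sum x_{l,m}E_{l,m}$. The noiseless step is (6) without $G\chi_{\rm id}$. Its multiplier $h_m$ has modulus one and Lipschitz constant $O(|m|)$. By the Leibniz rule for differences, the step increases $\|X\|_1$ by at most a constant factor.

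The noise changes the coefficient vector by at most $CN^{-\alpha}\|X\|_1$ in $\ell^2$. Start from $E_{l,0}$ with $|l|=1$. After $n$ steps the noisy and the unitary evolutions differ by at most $C^nN^{-\alpha}$. Hence $\varepsilon(n)>1/2$ for $n\le c\log N$, and (a) is proved.

For (b), note that when $k=1$ every singular value of the averaged step is at least $e^{-C\gamma}$. Thus $t_{\rm rel}\ge c/\gamma=c'N^{2\alpha-2}$.

Conversely, compare with an exponent $\alpha'<1$, marking its quantities by primes. Since $\gamma'\ge\gamma$,

$$(\Theta-\Theta')^2\le1-\Theta'^2\le(\gamma'/\gamma)(1-\Theta^2).$$

Put $\psi_t=\mathbb E\,\pi(W_t)\psi$ for a unit vector $\psi$. Telescoping and Cauchy–Schwarz give

$$\|\psi_n-\psi_n'\|^2\le n(\gamma'/\gamma)(1-\|\psi_n\|^2).$$

At $n=t'_{\rm rel}$ we have $\|\psi'_n\|\le1/2$, and therefore $\|\psi_n\|^2\le1-\gamma/(16n\gamma')$. It follows that $t_{\rm rel}\le CN^{2\alpha-2\alpha'}\log^2N$. Letting $\alpha'\to1$ completes the proof of Theorem 1. ∎

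Chaos is essential in (a). For the parabolic map $V=|q|^2$, formula (6) shows that $E_{m,m}$ with $|m|=1$ is an eigenvector of $\Phi_1$, with eigenvalue of modulus $1-O(N^{-2\alpha})$. The same noise then gives $t_{\rm rel}\ge cN^{2\alpha}$.

To prove the Corollary, write a class function as a sum of irreducible characters, $F=\sum c_\pi\operatorname{Tr}\pi$, and put $\|F\|_*=\sum|c_\pi|\dim\pi$. This norm is submultiplicative. For functions on $PU(D)$,

$$\Big|\mathbb EF(W_n)-\int F\,d\mathrm{Haar}\Big|\le\varepsilon(n)\|F\|_* .$$

For $j>0$, $\operatorname{Tr}W^j$ is an alternating sum of hook characters. The $i$-th hook is contained in $\mathrm{Sym}^{j-i}\otimes\wedge^i$, so $\|\operatorname{Tr}W^{\pm j}\|_*\le2^{2D+j}$.

By Poisson summation, each bracket in (3) equals

$$D^{-1}\sum_j\hat f_i(j/D)\,e(-j\theta)\operatorname{Tr}W^j,$$

where only $|j|\le CD$ occur. Thus $\mathcal R$ and $|\mathcal R|^2$ are functions on $PU(D)$ with norms at most $e^{CD}$. Since $\varepsilon(n)\le2e^{-cn/\log N}$, the mean and variance of $\mathcal R(W_n)$ differ by $o(1)$ from their Haar values. Under Haar measure, $\mathcal R$ converges in $L^2$ to its sine process value, by the standard determinantal formulas [1,20]. ∎

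We now remove the noise and perturb the map deterministically. For $m=(m_1,m_2)\in\mathbb Z^{2d}$ let

$$(T_m\psi)(q)=e\big(m_1\cdot(q+m_2/2N)\big)\,\psi(q+m_2/N).$$

The Weyl quantization of a function on $\mathbb T^{2d}$ is $\mathrm{Op}(a)=\sum_m\hat a(m)T_m$. Since $T_m$ is $2N$-periodic in $m$, this depends only on the values of $a$ on a finite grid. It thus extends to all continuous $a$, with $\|\mathrm{Op}(a)\|_{\rm HS}\le CD^{1/2}\|a\|_\infty$.

The classical limit remains meaningful for finitely smooth $a$. Indeed, $N[\mathrm{Op}(a),T_m]$ is exactly the quantization of $e(m\cdot x)$ times a difference quotient of $a$. So Heisenberg's equation tends to Liouville's in the normalized Hilbert–Schmidt norm.

For a real Hamiltonian $a\in C^\nu(\mathbb T^{2d}\times[0,1])$, define

$$U(a)=U\,\Omega_1,\qquad \dot\Omega_t=-2\pi iN\,\mathrm{Op}(a_t)\,\Omega_t,\qquad \Omega_0=1 .$$

The function $a$ does not depend on $N$. If $\nu\ge3$ and $a$ is small, the perturbed classical map is $C^2$, volume preserving and Anosov. It is therefore exponentially mixing.

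**Theorem 3.** *Let $d\ge5$, and let $\nu$ be an integer with $3\le\nu<1+d/2$. Put $\tau_N=\lceil N^{d/2+\nu-1}\log^2N\rceil$, so that $\tau_N=o(D)$. For every $a$ in a dense $G_\delta$ subset of $C^\nu(\mathbb T^{2d}\times[0,1])$, there are infinitely many $N$ with*

$$\|U(a)^{\tau_N}-1\|<e^{-N}. \tag{11}$$

*Along these $N$ the unfolded spacing distribution tends to a point mass at zero, and the pair correlation diverges.*

The statement is modelled on Sarnak's theorem that Poisson statistics fail for topologically generic flat tori [21]. Other non-arithmetic exceptions to RMT were discussed in [22], including ones obtained by changing eigenvalues while keeping eigenvectors. The point here is that an unbiased change of this kind comes from a classical Hamiltonian that is small in $C^\nu$.

*Proof.* For each $N$, condition (11) is open in $a$. By Baire's theorem it suffices, given a smooth $a$, to find $\tilde a_N\to0$ in $C^\nu$ with $U(a+\tilde a_N)^{\tau_N}=1$.

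Let $e(\theta_j)$ and $\psi_j$ be the eigenvalues and orthonormal eigenvectors of $U(a)$. Round each $\theta_j$ independently to one of its two neighbours in $\tau_N^{-1}\mathbb Z$, so that the displacement $\eta_j$ has mean zero. Put $A=\sum_j\eta_j|\psi_j\rangle\langle\psi_j|$. Then $(U(a)e(A))^{\tau_N}=1$.

The operators $D^{-1/2}T_m$, with $m$ taken modulo $N$, form an orthonormal basis, and $T_{m+Nm'}=\pm T_m$. Hence every Hermitian $B$ is the quantization of the real symbol

$$\mathsf s(B)(x)=D^{-1}\sum_{|m|_\infty\le N/2}2^{-\#\{i:\,|m_i|=N/2\}}\operatorname{Tr}(BT_m^*)\,e(m\cdot x).$$

By Cauchy–Schwarz, its $j$-th derivatives are at most $CN^jD^{1/2}\|B\|_{\rm HS}$. Set

$$\tilde a_{N,t}=-N^{-1}\,\mathsf s(\Omega_tA\Omega_t^*).$$

The propagator of $a+\tilde a_N$ is $\Omega_te(tA)$, as differentiation shows. Thus $U(a+\tilde a_N)=U(a)e(A)$.

Since $a$ is smooth, $\mathrm{Op}(a_t)$ and its time derivatives are bounded uniformly in $N$. Each time derivative of $\Omega_tA\Omega_t^*$ therefore costs a factor $O(N)$. At any point $(x,t)$, a derivative of $\tilde a_N$ of order at most $\nu$ has the form

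$$\sum_j\eta_jc_j,\qquad \Big(\sum_jc_j^2\Big)^{1/2}\le CN^{\nu-1}D^{1/2},$$

with deterministic $c_j$. By Hoeffding's inequality, outside an event of negligible probability this is at most

$$CN^{\nu-1}D^{1/2}\tau_N^{-1}\log N\le C/\log N .$$

The derivatives of order $\nu+1$ are always bounded by a power of $N$. A union bound over a polynomially fine grid therefore gives a rounding with $\|\tilde a_N\|_{C^\nu}\le C/\log N$, as required.

When (11) holds, all eigenvalues lie exponentially close to the $\tau_N$-th roots of unity. All but $\tau_N=o(D)$ spacings are then exponentially small. By Cauchy–Schwarz, the number of exponentially close ordered pairs per level is at least $D/\tau_N-1$, which tends to infinity. ∎

To summarize, for the kicked Anosov maps (1) the mechanism proposed in [3] is correct once the regularizing noise is kept. The PF gap controls each pairing, changes of pairing are rare, and only the zero modes survive. Any amplitude $\hbar^\alpha$ with $\alpha<1$ gives relaxation in logarithmic time, and no $\alpha>1$ does. Without noise, exponential mixing fails to imply RMT for a residual set of finitely smooth systems in high dimension.

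Theorems 1 and 2 require noise that is refreshed at each kick, so they do not settle the conjecture of [2] for a fixed map, or the static version in [6]. Theorem 3 concerns Weyl quantization with finite smoothness. It leaves open $C^\infty$ systems, Laplacians, and genericity in the sense of measure.

---

[1] M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004).

[2] O. Bohigas, M.-J. Giannoni and C. Schmit, Phys. Rev. Lett. **52**, 1 (1984).

[3] A. V. Andreev, O. Agam, B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **76**, 3947 (1996).

[4] J. H. Hannay and M. V. Berry, Physica D **1**, 267 (1980).

[5] S. Nonnenmacher, *Some open questions in "wave chaos"*, arXiv:0805.4137.

[6] M. R. Zirnbauer, *Pair correlations of quantum chaotic maps from supersymmetry*, arXiv:chao-dyn/9812023.

[7] S. Nonnenmacher, *Spectral properties of noisy classical and quantum propagators*, arXiv:nlin/0301014.

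[8] A. Fannjiang, S. Nonnenmacher and L. Wołowski, *Relaxation time of quantized toral maps*, arXiv:math-ph/0406055.

[9] F. Hernández, D. Ranard and C. J. Riedel, arXiv:2512.17623.

[10] A. Sepehri, arXiv:2609.32067.

[11] A. C. Quillen and A. S. Miakhel, arXiv:2510.20581.

[12] J. Haah, Y. Liu and X. Tan, *Efficient approximate unitary designs from random Pauli rotations*, arXiv:2402.05239; T. Baer and J. Haah, *Random unitary circuits with constant spectral gap*, arXiv:2607.20919.

[13] J. Moy, arXiv:2610.09869.

[14] R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*, Lecture Notes in Mathematics 470 (Springer, 1975).

[15] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry* (Springer, 1998), §2.6.

[16] F. Faure and N. Roy, Nonlinearity **19**, 1233 (2006); V. Baladi and M. Tsujii, Ann. Inst. Fourier **57**, 127 (2007).

[17] N. Anantharaman, Ann. of Math. **168**, 435 (2008); S. Nonnenmacher and M. Zworski, Acta Math. **203**, 149 (2009).

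[18] L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, 1990), Theorems 7.7.1 and 7.7.5.

[19] M. Sieber and K. Richter, Phys. Scr. **T90**, 128 (2001).

[20] N. M. Katz and P. Sarnak, *Random Matrices, Frobenius Eigenvalues, and Monodromy* (AMS, 1999).

[21] P. Sarnak, *Values at integers of binary quadratic forms*, CMS Conf. Proc. **21**, 181 (1997).

[22] T. D. Cohen and G. Goon, arXiv:0905.1040; J. M. Magán and Q. Wu, arXiv:2411.08186.
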